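# The Cost of a Finite Battery in Age-Constrained State Amplification and Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter can use the timing of its status updates to carry a message and to reveal or hide its energy arrivals. For the noiseless binary channel with Bernoulli($q$) arrivals and an infinite battery, Ozel, Yener and Ulukus characterized this trade-off under peak and average age constraints. We quantify the loss caused by a battery of size $B$, for age limits strictly above their minimum values and any fixed message rate below the infinite battery capacity. For $q\le 1/2$, the amplification loss is exactly zero for all large $B$ if the average age limit is at least $(2-q)/(2q)$, and is otherwise $(\kappa+o(1))/B^2$ with $\kappa$ in closed form. For $q>1/2$, the sign of a Lagrange multiplier decides whether the same sharp law holds or the loss is at most exponentially small. When this multiplier vanishes, we determine the constant within a factor of four. For every $0<q<1$, the least possible leakage decays exponentially in $B$, and we find its exact exponent.

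## I. Introduction

Fresh status information calls for regularly spaced updates, whereas harvested energy arrives irregularly. The battery absorbs the mismatch. It also gives the transmitter the freedom to encode a message in the update times and to control what these times disclose about the energy source. With a finite battery, these uses compete.

In this paper, we extend the amplification and masking theorems of Ozel, Yener and Ulukus [1] to finite batteries, a problem left open there. Their infinite battery amplification region is $R+\Delta_a\le C$, $\Delta_a\le H_b(q)$. Here $R$ is the message rate, $\Delta_a$ is the rate of information revealed about the arrivals, and $C$ is the capacity under age of information (AoI) constraints. Our main result is the sharp finite battery correction. For example, let $q\le1/2$, let both AoI limits exceed their minimum values, and let the average AoI limit satisfy $c_a<(2-q)/(2q)$. Then, for each fixed $R<C$, the best amplification rate in nats is

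$$
\Delta_a^B(R)=C-R-\frac{\pi^2q\left(\sqrt{1-q}-\sqrt{2qc_a-1}\right)^4}{2(2qc_a-1)\,B^2}+o(B^{-2}).
$$

The converse covers all causal encoders. We also treat the other parameter regimes and find the exponent at which masking becomes perfect.

State amplification and masking were introduced in [2] and [3]. For the binary energy harvesting channel without AoI constraints, [4] gives the regions for zero and infinite batteries and inner bounds for a unit battery. The unit battery capacity is studied in [5] and is computed to any desired precision in [6]. More general finite battery channels are considered in [7], [8]. Achievable age-rate pairs for a unit battery appear in [9], and AoI minimization with a finite battery appears in [10]. Related finite storage problems include smart meter leakage [11] and utility maximization with a large battery [12]. None of these works determines the finite battery loss in amplification or masking under AoI constraints.

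We use three earlier ideas: the state binning of [2], the charging phase of save-and-transmit [13], and the tangent drift that confines a Brownian motion to an interval at least quadratic cost [14], [15]. Two further ingredients give the constant above. In the achievability proof, the update count of each frame is coupled to the arrival count of the previous frame, so the battery absorbs only the difference of their standard deviations. In the converse, an auxiliary process computed from the updates alone shows that no other dependence on the arrivals does better.

## II. System Model

The energy arrivals $E_t$ are i.i.d. Bernoulli($q$), with $0<q<1$. An update $X_t=1$ costs one unit of energy, $X_t=0$ costs nothing, and the receiver observes $X_t$ without noise. The battery level obeys

$$
X_t\le S_t+E_t,\qquad S_{t+1}=\min\{S_t+E_t-X_t,\,B\},\qquad S_1=0 .
$$

The encoder chooses $X_t$ from a uniform message $W$, the arrivals $E^t$, and possibly private randomness. Logarithms are natural, and $H_b$ is the binary entropy function.

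Set $X_0=1$ and define the age $A_t=t-\max\{s<t:X_s=1\}$. For a random sequence $X^n$, write

$$
\bar r=\frac1n\sum_{t=1}^n\mathbb E[X_t],\qquad \bar a=\frac1n\sum_{t=1}^n\mathbb E\left[A_t-\tfrac12\right].
$$

The expected total battery overflow is at most $n(q-\bar r)$. The peak and average AoI constraints are

$$
\liminf_n\bar r\ge 1/c_p,\qquad \limsup_n\bar a\le c_a. \tag{1}
$$

An inter-update interval of length $V$ contributes $V^2/2$ to the sum defining $\bar a$. For i.i.d. intervals, (1) is therefore the pair of constraints $\mathbb E[V]\le c_p$ and $\mathbb E[V^2]\le2c_a\mathbb E[V]$ of [1].

With $\varphi$ the fractional part of $1/q$, let

$$
c_{\min}=\frac1{2q}+\frac{q\varphi(1-\varphi)}2,\qquad c_{\rm geo}=\frac{2-q}{2q}.
$$

The first is the least average AoI at update rate $q$, attained by the two-point distribution on $\lfloor1/q\rfloor$ and $\lceil1/q\rceil$. The second is the average AoI of geometric intervals. **Throughout, we assume $1/q<c_p\le\infty$ and $c_{\min}<c_a<\infty$.**

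A sequence of codes with $n\to\infty$ is *admissible at rate $R$* if it satisfies (1), has asymptotic message rate at least $R$, and has vanishing error probability. Fano's inequality gives

$$
nR-o(n)\le I(W;X^n|E^n)\le H(X^n|E^n)=H(X^n)-I(E^n;X^n). \tag{2}
$$

The capacity $C_B$ is the supremum of such $R$.

*State amplification:* $\Delta_a^B(R)$ is the supremum of $\liminf I(E^n;X^n)/n$ over admissible sequences.

*State masking:* $\Delta_m^B(R)$ is the infimum of $\limsup I(E^n;X^n)/n$ over admissible sequences.

## III. Infinite Battery Case: $B=\infty$

### A. Channel Capacity and the Optimal Intervals

For a PMF $p$ of $V$ on the positive integers, let

$$
r(p)=\frac1{\mathbb E[V]},\qquad a(p)=\frac{\mathbb E[V^2]}{2\mathbb E[V]},\qquad h(p)=\frac{H(V)}{\mathbb E[V]}.
$$

Call $p$ *feasible* if $1/c_p\le r(p)\le q$ and $a(p)\le c_a$, and *strictly feasible* if all three inequalities are strict. Theorems 1 and 2 of [1] state that the capacity and the best amplification rate are

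$$
C=\max_{p\text{ feasible}}h(p),\qquad \Delta_a^\infty(R)=\min\{C-R,\,H_b(q)\}. \tag{3}
$$

We use (3) only as a definition, and **we fix $0\le R<C$ from now on.**

Two elementary facts will be needed. First, $\mathbb E[V^2]\le4a(p)^2$. Any sequence of PMFs with bounded $a$ thus has a convergent subsequence, along which $r$ and $h$ are continuous and $a$ is lower semicontinuous. In particular, the maximum in (3) is attained.

Second, we can *blend* PMFs by taking a convex combination of the vectors $r(p)p(\cdot)$ and normalizing. Under blending, $r$ and $a$ are linear and $h$ is concave. Blending a maximizer with a small amount of a two-point PMF of rate slightly below $q$ gives a strictly feasible $p$ with $h(p)>R$.

**Lemma 1.** *For each $c\in(c_{\min},c_{\rm geo}]$ there is a PMF*

$$
p_c(v)=\exp(-\lambda_c-\nu_cv-\mu_cv^2/2),\qquad v\ge1,
$$

*with $r(p_c)=q$ and $a(p_c)=c$. Its parameters are continuous in $c$, and $\mu_c$ decreases strictly to $\mu_{c_{\rm geo}}=0$. Moreover, $\lambda_c\ge\ln\frac{1-q}q$, with equality exactly at $c=c_{\rm geo}$.*

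*Let $c_0=\min\{c_a,c_{\rm geo}\}$ and $\lambda=\lambda_{c_0}$. If $\lambda\ge0$, then $C=h(p_{c_0})\le H_b(q)$. If $\lambda<0$, every maximizer in (3) has $r(p)<q$.*

**Proof:** For a PMF of the displayed form, put $T_c(x)=q\lambda_c+\nu_c+\mu_cx$. Expanding the relative entropy gives, for every $p$ with finite second moment,

$$
h(p)=T_c(a(p))-\lambda_c\,(q-r(p))-r(p)D(p\|p_c). \tag{4}
$$

For each $\mu\ge0$, exactly one $\nu$ gives mean $1/q$. This $\nu$, the normalizing constant, and the resulting age $c$ are continuous in $\mu$. At $\mu=0$ the PMF is geometric. Applying (4) to two members of the family in both orders yields $(\mu'-\mu)(c-c')>0$. Applying it to the two-point PMF yields $\mu(c-c_{\min})\le h(p_c)\le H_b(q)$. Hence $c$ decreases continuously from $c_{\rm geo}$ to $c_{\min}$ as $\mu$ increases.

For $c<c_{\rm geo}$, the function $\ln(p_c/p_{c_{\rm geo}})$ is a strictly concave quadratic in $v$, with value $\ln\frac{1-q}q-\lambda_c$ at $v=0$. If this value were nonnegative, $p_c-p_{c_{\rm geo}}$ would change sign only once, from positive to negative. This contradicts the equality of the means.

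If $\lambda\ge0$, then (4) shows that $p_{c_0}$ is optimal. If $\lambda<0$, it is still optimal among feasible PMFs of rate $q$. Blend it with weight $\epsilon$ of a finitely supported $p'$ having $1/c_p<r(p')<q$ and $a(p')=c_0$. Such a $p'$ exists because $c_0>c_{\min}$. By (4), $h$ increases by $|\lambda|\epsilon(q-r(p'))-O(\epsilon^2)$, which is positive for small $\epsilon$. ∎

For $q\le1/2$ we have $\lambda\ge0$, so $C$ does not depend on $c_p$. This explains, for the optimal infinite battery scheme, the zero-one behavior in $c_p$ seen numerically in [1]. We also record from (4) that

$$
T_{c'}(c)>T_c(c)=h(p_c)\qquad\text{for }c'\ne c. \tag{5}
$$

### B. Entropy of an Arbitrary Update Sequence

Let $Q_c$ be the law of the update sequence with i.i.d. intervals drawn from $p_c$.

**Lemma 2.** *(i) Every random binary sequence $X^n$ satisfies*

$$
\frac{H(X^n)}n=T_c(\bar a)-\lambda_c(q-\bar r)-\frac{D(P_{X^n}\|Q_c)}n+e_n,\qquad 0\le e_n\le\frac{\mu_c}q\sqrt{\frac{2\bar a}n}. \tag{6}
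$$

*(ii) For every $B\le\infty$ and every admissible sequence, there is a feasible $p$ with $r(p)=\liminf\bar r$ and $h(p)\ge\liminf H(X^n)/n$. Consequently, $\Delta_a^B(R)\le\Delta_a^\infty(R)$.*

**Proof:** Let $Z$ be the number of trailing zeros of $X^n$. They contribute $Z^2/2$ to the age sum, so $\mathbb E[Z]\le\sqrt{2n\bar a}$. Under $p_c$,

$$
\mathbb P[V>z]=e^{-\nu_cz-\mu_cz^2/2}\,\mathbb E[e^{-\mu_czV}].
$$

By Jensen's inequality, the last factor lies in $[e^{-\mu_cz/q},1]$. Thus $-\ln Q_c(X^n)$ equals $\lambda_c\sum X_t+\nu_cn+\mu_c\sum(A_t-\frac12)$ plus a term in $[0,\mu_cZ/q]$. Taking expectations proves (i).

For (ii), append a 1 to $X^n$, and let $p^{(n)}(v)$ be proportional to the expected number of intervals of length $v$. The products $\prod_ip^{(n)}(v_i)$ sum to at most one over all sequences, so $H(X^n)\le(n+1)h(p^{(n)})$. Also, $r(p^{(n)})=\bar r+o(1)$, $a(p^{(n)})=\bar a+o(1)$, and $\bar r\le q$. A subsequential limit gives $p$. The last claim follows from (2) and $I(E^n;X^n)\le nH_b(q)$. ∎

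## IV. Finite Battery Case: $B<\infty$

Asymptotic notation in this section refers to $B\to\infty$ unless a blocklength limit is indicated. Implied constants may depend on parameters fixed before $B$, but not on the blocklength or the code.

### A. Block Policies

A *block policy* uses blocks of $n_0$ slots, with arrival vectors $\mathbf E_j$, and i.i.d. finite-valued variables $U_j$ independent of the arrivals. It forms words $Y_j=\psi(U_j,\mathbf E_j)\in\{0,1\}^{n_0}$ and sends them in succession, possibly with a delay of one block. We require this to be causal and energy feasible for every realization.

**Lemma 3.** *If the output of a block policy satisfies (1) and $n_0R<I(U;Y)$, then*

$$
\Delta_a^B(R)\ge\min\{H_b(q),\,H(Y)/n_0-R\},\qquad \Delta_m^B(R)\le H(Y|U)/n_0 .
$$

**Proof:** We use the binning argument of [2], keeping track of the age. Choose $R_1\ge0$ with $n_0R+R_1<I(U;Y)$. Transmit in rounds of $N$ blocks, each with an independent i.i.d. codebook of $U$-sequences. A codeword is indexed by a fresh message of $Nn_0R$ nats and by a random bin index, of $NR_1$ nats, of the previous round's arrivals. The channel from $U$ to $Y$ is memoryless, so both indices are decoded reliably as $N\to\infty$.

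For each round but the last, the decoder lists the arrival sequences in the announced bin that are jointly typical with the codeword and the output. With probability tending to one, the list contains the true sequence and has log-size at most $N[H(\mathbf E|U,Y)-R_1]^++o(N)$. Here $H(\mathbf E|U,Y)=n_0H_b(q)-H(Y|U)$. By Fano's inequality for lists, each such round reveals at least $N\min\{n_0H_b(q),H(Y|U)+R_1\}-o(N)$ nats.

Over the random code, the transmitted $U_j$ are i.i.d. and independent of the arrivals. The ages have geometric tails, so the empirical update rate and age converge in $L^1$ to those of the policy, by the ergodic theorem. Markov's inequality therefore gives deterministic codes with all these properties at once. Let the number of rounds grow and let $R_1\uparrow I(U;Y)-n_0R$ to obtain the first bound.

For masking, take $R_1=0$. Then $I(E^n;X^n)\le H(X^n|W)\le\sum_jH(Y_j|U_j)$. The empirical distribution of the $U_j$ also converges in $L^1$, so the same selection gives the second bound. ∎

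It is convenient to design the output first and enforce energy causality afterwards. A *plan* is a binary sequence $X^\ell$ in which $X_t$ is a function of $(U,E^t)$, with $U$ independent of $E^\ell$. There are finitely many causal maps, so $U$ may be taken finite-valued. The plan *fails* if $\sum_{i=s}^t(X_i-E_i)\ge B$ for some $s\le t$. Let $\epsilon$ be its failure probability.

**Lemma 4.** *Consider plans indexed by $B$, with $B^{10}\le\ell\le e^B$ and $\epsilon\le\ell^{-2}$, and put $\omega=B^2/\sqrt\ell$. Suppose that $(c_a-\bar a)/\omega\to\infty$, $(\bar r-1/c_p)/\omega\to\infty$, and $\liminf I(U;X^\ell)/\ell>R$. Then, for large $B$ and some $\epsilon'\le\epsilon+e^{-\Omega(B^2)}$,*

$$
\Delta_a^B(R)\ge\min\left\{H_b(q),\frac{H(X^\ell)}\ell-R\right\}-O(\omega),\qquad
\Delta_m^B(R)\le\frac{H(X^\ell|U)}\ell+H_b(\epsilon')+\epsilon'.
$$

**Proof:** Take $n_0=B^2+\ell$, and charge during the first $B^2$ slots of each block. If fewer than $B$ units arrive, stay silent for the whole block. Otherwise, send an update in the last charging slot, which leaves at least $B-1$ units. Then follow the plan, staying silent from the slot in which it first fails. This is an energy feasible block policy. Call a block *bad* if either kind of silence occurs. Blocks are bad independently, with a probability $\epsilon'\le\epsilon+e^{-\Omega(B^2)}$.

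The output $Y$ is determined by $X^\ell$ and the time at which the silence starts, and $Y$ determines $X^\ell$ in a good block. Hence

$$
H(Y|U)\le H(X^\ell|U)+H_b(\epsilon')+\epsilon'\ln(\ell+1),\qquad H(Y)\ge H(X^\ell)-1-\epsilon'\ell .
$$

The update rate is at least $\bar r-O(\omega)$.

If a block and its predecessor are good, the age sum of the block exceeds that of its plan by at most $B^2(B^2+Z)$. Here $Z$ counts the trailing zeros of the preceding plan, and $\mathbb E[Z]\le\sqrt{2\ell\bar a}$. Otherwise, which has probability at most $2\epsilon'$, all ages in the block are at most $n_0(2+G)$. Here $G$ is the distance in blocks from the predecessor back to the last earlier good block, or to time zero. It is independent of the two blocks and has bounded mean. The average age is thus at most $\bar a+O(\omega+\ell\epsilon')=\bar a+O(\omega)$. So (1) holds and Lemma 3 applies. ∎

### B. Fluctuations Within a Frame

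In this subsection and the next two, let $c_a<c_{\rm geo}$ and define

$$
\sigma_E^2=q(1-q),\qquad \sigma_X^2=q^3\operatorname{Var}_{p_{c_a}}(V)=q(2qc_a-1),\qquad d=\sigma_E-\sigma_X>0 .
$$

Under $Q_c$ at age $A$, the number of slots up to and including the next update has PMF proportional to $p_c(v)e^{-\mu_c(A-1)v}$. This residual time is stochastically smaller than $V$. Let $g(A)\in[q,1]$ be $q$ times its mean. In each slot the residual time decreases by one and, upon an update, is renewed with mean $1/q$. Hence $X_t-q+g(A_t)-g(A_{t+1})$ has conditional mean zero under $Q_c$.

For a *frame* of $m$ slots that starts at age $A$ and is followed by age $A'$, define

$$
\zeta=\sum_{t\in\text{frame}}(E_t-q),\qquad \eta=\sum_{t\in\text{frame}}(X_t-q)+g(A)-g(A').
$$

Both are bounded by $m+1$ in absolute value. Let $Q_{c,A}$ be the law of the frame's output under $Q_c$ given $A$, so that $\eta$ has mean zero. Let $Q_{c,A}^\theta\propto e^{\theta\eta}Q_{c,A}$ be its exponential tilt.

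**Lemma 5.** *Let $\delta\in(0,1/4)$. For every sufficiently large $m$, there are $\theta_0>0$ and $c_{\min}<c_-<c_a<c_+<c_{\rm geo}$ with the following property. For all $A$, all $c\in[c_-,c_+]$ and all $|\theta|\le\theta_0$, under $Q_{c,A}^\theta$ we have*

$$
|\operatorname{Var}(\eta)-m\sigma_X^2|\le\delta m\sigma_X^2,
$$

*and $\eta$ can be coupled with $\zeta$ so that $\mathbb E[(\zeta-\eta)^2]\le(1+\delta)md^2$.*

**Proof:** First take $c=c_a$ and $\theta=0$. For the number $N_m$ of renewals in $m$ slots, $(N_m-qm)/\sqrt m$ converges to $\mathcal N(0,\sigma_X^2)$ in distribution and in second moment [16, Ch. 2]. It therefore converges in the quadratic Wasserstein distance. Starting at age $A$ changes the count by at most the residual time, whose second moment is bounded uniformly in $A$. So $\eta/\sqrt m$ has the same limit, uniformly in $A$. Likewise, $\zeta/\sqrt m$ converges to $\mathcal N(0,\sigma_E^2)$. The distance between the two limits is $d$, so both claims hold with $\delta/2$ for large $m$.

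Now fix $m$. Near $c_a$, the parameter $\mu_c$ is bounded away from zero, so the residual time tends to 1 in mean as $A\to\infty$, uniformly in $c$. It follows that $g$ and $Q_{c,A}^\theta$ are continuous in $(c,\theta)$, uniformly in $A$. Since $\eta$ is bounded, the claims hold with $\delta$ in a neighborhood of $(c_a,0)$. ∎

### C. State Amplification under Stringent AoI Constraints

Define the loss $G_B(R)=\Delta_a^\infty(R)-\Delta_a^B(R)\ge0$. The following is our main result.

**Theorem 1.** *Let $c_p>1/q$, $c_{\min}<c_a<c_{\rm geo}$ and $0\le R<C$. If $\lambda>0$, which holds whenever $q\le1/2$, then*

$$
\lim_{B\to\infty}B^2G_B(R)=\kappa:=\frac{\pi^2(\sigma_E-\sigma_X)^4}{2\sigma_X^2}.
$$

*If $\lambda=0$, all limit points of $B^2G_B(R)$ lie in $[\kappa/4,\kappa]$.*

**Proof:** By Lemma 1, $C=T_{c_a}(c_a)$ and $\Delta_a^\infty(R)=C-R$.

*Converse.* Use $c=c_a$. By (2) and (6), an admissible sequence with amplification rate $\Delta$ satisfies

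$$
C-R-\Delta\ge\limsup_n\left[\lambda(q-\bar r)+\tfrac1nD(P_{X^n}\|Q_{c_a})\right]. \tag{7}
$$

Fix a compact interval $\mathcal I\subset(-\pi/2,\pi/2)$, and then fix $\delta$ and $m$ as in Lemma 5. Divide the codeword into $\lfloor n/m\rfloor$ frames. Let $D_j$ be the term of frame $j$ in the chain rule for $D(P_{X^n}\|Q_{c_a})$, and let $L_j\le m$ be the overflow in that frame. Set

$$
k=\frac{|\mathcal I|}{B+1},\quad \gamma=mk^2d^2,\quad \beta=\frac d{\sigma_X},\quad \alpha=\beta(1+\beta),\quad f(x)=-\ln\cos x .
$$

Note that $f'=\tan$ and $f''=1+\tan^2$. With $t$ the first slot of frame $j$, let $x_j=\min\mathcal I+k(S_t+g(A_t))$. Then

$$
x_j\in\mathcal I,\qquad x_{j+1}=x_j+k(\zeta_j-\eta_j-L_j). \tag{8}
$$

We introduce a process that depends on the updates only. Start at any $y_1\in\mathcal I$, put

$$
\tilde y_{j+1}=y_j+k\beta\eta_j-(1+\beta)\gamma\tan y_j,
$$

and let $y_{j+1}$ be the point of $\mathcal I$ nearest to $\tilde y_{j+1}$. Define

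$$
z_j=\frac{y_j+\beta x_j}{1+\beta}\in\mathcal I,\qquad \tilde z_{j+1}=\frac{\tilde y_{j+1}+\beta x_{j+1}}{1+\beta}.
$$

The update fluctuation $\eta_j$ cancels in this average:

$$
\tilde z_{j+1}=z_j+\frac{kd}{\sigma_E}(\zeta_j-L_j)-\gamma\tan y_j. \tag{9}
$$

For large $B$, all these points lie in a fixed compact subinterval of $(-\pi/2,\pi/2)$, so the Taylor remainders below are uniform.

Consider the bounded potential $\Pi_j=\alpha f(z_j)-\beta f(y_j)$. At fixed $x\in\mathcal I$, its derivative in $y$ is $\beta(\tan z-\tan y)$. This is nonpositive when $y$ lies to the right of $\mathcal I$ and nonnegative when $y$ lies to the left. Moving $\tilde y_{j+1}$ into $\mathcal I$ therefore cannot decrease the potential. With $F_j=\beta[f(\tilde y_{j+1})-f(y_j)]$, we obtain

$$
\Pi_{j+1}-\Pi_j\ge\alpha[f(\tilde z_{j+1})-f(z_j)]-F_j. \tag{10}
$$

By causality, $\zeta_j$ is independent of $(y_j,z_j)$. It has mean zero and variance $m\sigma_E^2$. Hence (9) gives

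$$
\begin{aligned}
\mathbb E[f(\tilde z_{j+1})-f(z_j)]
&\ge\gamma\,\mathbb E\left[\tfrac12(1+\tan^2z_j)-\tan y_j\tan z_j\right]-O(k)\mathbb E[L_j]-O(k^3)\\
&\ge\tfrac\gamma2\left(1-\mathbb E[\tan^2y_j]\right)-O(k)\mathbb E[L_j]-O(k^3).
\end{aligned}\tag{11}
$$

Given the earlier outputs, $F_j$ is a function of the output in frame $j$. Let $\mathbb E_Q$ denote expectation under $Q_{c_a,A}$ at the current age. Put $\rho=\mathbb E_Q[\eta_j^2]/(m\sigma_X^2)\le1+\delta$ and $\tau=\tan y_j$. Expanding to second order,

$$
\begin{aligned}
\ln\mathbb E_Q[e^{F_j}]&=\gamma\left[-\alpha\tau^2+\tfrac\rho2\beta(1+\tau^2)+\tfrac\rho2\beta^2\tau^2\right]+O(k^3)\\
&\le\tfrac\gamma2(\beta-\alpha\tau^2+K\delta)+O(k^3),
\end{aligned}
$$

where $K=\alpha\max_{\mathcal I}f''$. The variational inequality $D(P\|Q)\ge\mathbb E_P[F]-\ln\mathbb E_Q[e^F]$ now yields

$$
D_j\ge\mathbb E[F_j]-\tfrac\gamma2\left(\beta-\alpha\mathbb E[\tan^2y_j]+K\delta\right)-O(k^3). \tag{12}
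$$

When we combine (10)–(12), the terms in $F_j$ and $\tan^2y_j$ cancel. Since $\alpha-\beta=\beta^2$,

$$
D_j+\mathbb E[\Pi_{j+1}-\Pi_j]+O(k)\mathbb E[L_j]\ge\tfrac\gamma2(\beta^2-K\delta)-O(k^3).
$$

Sum over $j$, and use $\sum_j\mathbb E[L_j]\le n(q-\bar r)$. If $\lambda>0$, the coefficient $O(k)$ is below $\lambda$ for large $B$, so (7) gives

$$
G_B(R)\ge\tfrac12k^2d^2(\beta^2-K\delta)-O(k^3).
$$

Let $B\to\infty$, then $\delta\to0$, then $|\mathcal I|\to\pi$. This proves $\liminf B^2G_B(R)\ge\kappa$.

If $\lambda=0$, choose $\mathcal I\subset(-\pi/2,0)$. There $f$ is decreasing, so the overflow term can be dropped from (11). Letting $|\mathcal I|\to\pi/2$ gives the bound $\kappa/4$.

*Achievability.* Let $\lambda\ge0$. Fix $\delta$ and $m$ as in Lemma 5, with $2\ln(m+1)/m<C-R$. Now set

$$
k=\frac{\pi+3\delta}B,\quad \gamma=mk^2d^2,\quad M=\sqrt B,\quad J=B^{10},\quad \ell=mJ .
$$

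Let $\phi(z)=\tan z$ for $|z|\le\arctan M$, and $\phi(z)=M\operatorname{sgn}z$ elsewhere. We build one plan for each $c\in[c_-,c_+]$. All estimates are uniform in $c$.

*Step 1: the plan.* Let $\zeta_0$ be an independent copy of $\zeta$, included in $U$, and put

$$
z_0=0,\qquad z_{j+1}=z_j+k(\zeta_j-\eta_{j+1}).
$$

Suppose that frame $j+1$ starts at age $A$. Choose $\theta_j$ so that $\eta$ has mean $mkd^2\phi(z_j)$ under $Q_{c,A}^{\theta_j}$. By Lemma 5, this is possible for large $B$, with $\theta_j=O(B^{-1/2})$. Draw $\eta_{j+1}$ given $\zeta_j$ from the coupling of that lemma, using fresh randomness in $U$. For every frame, age and value of $\eta$, the variable $U$ also stores an independent sample from $Q_{c,A}(\cdot|\eta)$. The plan outputs the corresponding sample.

Let $\mathcal G_j$ be generated by $\zeta_0,\dots,\zeta_{j-1}$ and the first $j$ output frames. Since $\zeta_j$ is independent of $\mathcal G_j$, frame $j+1$ has conditional law $Q_{c,A}^{\theta_j}$ given $\mathcal G_j$. The increment $w_j=z_{j+1}-z_j$ satisfies

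$$
|w_j|=O(k),\qquad \mathbb E[w_j|\mathcal G_j]=-\gamma\phi(z_j),\qquad \mathbb E[w_j^2|\mathcal G_j]\le(1+\delta)\gamma. \tag{13}
$$

Given $A$, the value of $\eta$ is determined by the number of updates and the position of the last one. Therefore

$$
H(X^\ell|U)/\ell\le2\ln(m+1)/m<C-R. \tag{14}
$$

*Step 2: failure probability.* Suppose that some $z_j$ exceeds $\pi/2+\delta$. Consider the $i\ge1$ steps taken since the process last entered $(\pi/2,\infty)$. Over these steps, the martingale differences $w_s-\mathbb E[w_s|\mathcal G_s]$ sum to at least $\delta/2+i\gamma M$. For fixed endpoints, Azuma's inequality bounds the probability of this by

$$
\exp\left(-\frac{(\delta/2+i\gamma M)^2}{i\,O(k^2)}\right)=e^{-\Omega(M)} .
$$

The negative side is symmetric. By a union bound, $\max_{j\le J}|z_j|\le\pi/2+\delta$ except with probability $e^{-\Omega(\sqrt B)}$.

For $t$ in frame $j$, we have $\sum_{i\le t}(E_i-X_i)=z_j/k+O(1)$. On the event above, every window sum is thus at most $(\pi+2\delta)/k+O(1)<B$ in absolute value. Hence $\epsilon\le e^{-\Omega(\sqrt B)}$ and $|\bar r-q|=O(B^{-9})$.

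*Step 3: relative entropy.* Let $\Phi(z)=\int_0^z\phi\ge0$. Almost everywhere $\Phi''\le1+\phi^2$, and $\ln(1+\phi^2)$ is $2M$-Lipschitz. Since $Mk\to0$, Taylor's formula and (13) give, for large $B$,

$$
\mathbb E[\Phi(z_{j+1})-\Phi(z_j)|\mathcal G_j]\le\gamma\left[-\phi^2(z_j)+(\tfrac12+\delta)(1+\phi^2(z_j))\right].
$$

Summing and using $\Phi(z_0)=0$ gives $J^{-1}\sum_{j<J}\mathbb E[\phi^2(z_j)]\le(1+2\delta)/(1-2\delta)$.

As a function of the mean $u$ of $\eta$, the divergence $D(Q^\theta_{c,A}\|Q_{c,A})$ has second derivative $1/\operatorname{Var}(\eta)$. By Lemma 5, it is at most $u^2/(2(1-\delta)m\sigma_X^2)$. The chain rule and the convexity of relative entropy then give

$$
\frac{D(P_{X^\ell}\|Q_c)}\ell\le\frac{\kappa_\delta}{B^2},\qquad \kappa_\delta=\kappa\,\frac{(1+3\delta/\pi)^2(1+2\delta)}{(1-\delta)(1-2\delta)}.
$$

Write $h_c=H(X^\ell)/\ell$, and let $\bar a_c$ be the average age of this plan. By (6),

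$$
h_c\ge T_c(\bar a_c)-\kappa_\delta B^{-2}-O(B^{-9}). \tag{15}
$$

*Step 4: meeting the age constraint.* Since $h_c\le\ln2$ and $\mu_c\ge\mu_{c_+}>0$, (15) shows that $\bar a_c$ is bounded. Applying (6) with parameter $c_a$ gives $h_c\le T_{c_a}(\bar a_c)+o(1)$, and hence $(T_c-T_{c_a})(\bar a_c)\le o(1)$. For $c=c_\pm$, the affine function $T_c-T_{c_a}$ is positive at $c_a$ by (5). It is increasing for $c_-$ and decreasing for $c_+$. So, for large $B$,

$$
\bar a_{c_-}<c^*<\bar a_{c_+},\qquad\text{where }c^*=c_a-B^{-5/2}.
$$

Any grid on $[c_-,c_+]$ that includes the endpoints thus has neighbors $c_1,c_2$ with $\bar a_{c_1}\le c^*\le\bar a_{c_2}$. Take the grid so fine that $|T_{c_1}-T_{c_2}|\le B^{-3}$ on the bounded range of the ages. Select one of these two plans by a coin included in $U$, biased so that $\bar a=c^*$. By concavity of entropy and (15), the mixed plan has

$$
H(X^\ell)/\ell\ge T_{c_1}(c^*)-\kappa_\delta B^{-2}-O(B^{-3}).
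$$

Two applications of (5) give

$$
T_{c_1}(c^*)\ge T_{c^*}(c^*)=T_{c^*}(c_a)-\mu_{c^*}B^{-5/2}\ge C-O(B^{-5/2}).
$$

The mixed plan also satisfies (14) and the bounds of Step 2. Lemma 4 applies with $\omega\le B^{-3}$ and yields $\limsup B^2G_B(R)\le\kappa_\delta$. Finally, let $\delta\to0$. ∎

### D. Comparison with Channel Capacity

With an infinite battery, it is optimal to describe the arrivals as part of the message, and the best sum rate equals the capacity [1]. With a large finite battery, the two quantities have different leading corrections.

**Theorem 2.** *If $c_p>1/q$, $c_{\min}<c_a<c_{\rm geo}$ and $\lambda>0$, then*

$$
\liminf_{B\to\infty}B^2(C-C_B)\ge\kappa':=\frac{\pi^2(\sigma_E^2+\sigma_X^2)^2}{2\sigma_X^2}>\kappa .
$$

*In particular, for each fixed $R<C$, we have $R+\Delta_a^B(R)>C_B$ for all large $B$.*

**Proof:** Keep the notation of the converse above, and consider an admissible sequence of any rate $R'$. Define $D_j'$ like $D_j$, but condition the true law of frame $j$ also on the arrivals through that frame. By (2), the chain rule for $H(X^n|E^n)$, and (6),

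$$
C-R'\ge\limsup_n\Big[\lambda(q-\bar r)+\tfrac1n\sum_jD_j'\Big].
$$

Let $b=(\sigma_E^2+\sigma_X^2)/\sigma_X^2$ and $F_j'=-b[f(x_j+k\zeta_j-k\eta_j)-f(x_j)]$. With $\tau=\tan x_j$ and $\zeta_j$ held fixed,

$$
\ln\mathbb E_Q[e^{F_j'}]=-bk\tau\zeta_j-\tfrac{bk^2}2(1+\tau^2)(\zeta_j^2+\rho m\sigma_X^2)+\tfrac{b^2k^2}2\tau^2\rho m\sigma_X^2+O(k^3).
$$

Since $\zeta_j$ is independent of $x_j$ and $|\rho-1|\le\delta$, the expectation is at most $-\frac12mk^2(b^2\sigma_X^2-K'\delta)+O(k^3)$. Here $K'$ does not depend on $m$ or $\delta$. By (8), $\sum_j\mathbb E[F_j']\ge-O(1)-O(k)\sum_j\mathbb E[L_j]$. Apply the variational inequality to each $D_j'$ and take the same limits as before. ∎

### E. State Amplification in the Remaining Regimes

By Lemma 1, the next theorem covers all parameters satisfying our standing assumptions that Theorem 1 does not.

**Theorem 3.** *Let $c_p>1/q$, $c_{\min}<c_a<\infty$ and $0\le R<C$.*

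*(i) If $c_a\ge c_{\rm geo}$ and $q\le1/2$, then $C=H_b(q)$, and $G_B(R)=0$ for every $B\ge1$ such that*

$$
R<H_b(q)-H(\mathrm{Bin}(B,q))/B .
$$

*In particular, it suffices that $\ln(B+1)/B<C-R$.*

*(ii) If $\lambda<0$, then $G_B(R)\le e^{-\Omega(B)}$.*

**Proof:** For (i), use blocks of $B$ slots. Let $U$ store one uniformly random word of each Hamming weight. In each block, send the stored word whose weight is the number of arrivals in the preceding block. After $i$ slots of a block, the battery holds at most $B-i$ old units and at most $i$ new ones. It therefore never overflows, and the policy is energy feasible. After the first block the output is i.i.d. Bernoulli($q$), so (1) holds. Since $H(Y)=BH_b(q)$ and $H(Y|U)=H(\mathrm{Bin}(B,q))$, Lemma 3 gives the claim.

For (ii), blend a maximizer of (3) with weight $\ell^{-1/4}$ of a fixed strictly feasible PMF, and call the result $p$. Both age constraints have slack $\Omega(\ell^{-1/4})$, and $h(p)\ge C-O(\ell^{-1/4})$. By Lemma 1, $r(p)$ is bounded away from $q$. Let $U=X^\ell$ be a segment of the stationary renewal process with interval law $p$. Then $\bar r=r(p)$, $\bar a\le a(p)$ and $H(X^\ell)\ge\ell h(p)$.

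The numbers $N_i$ of arrivals in successive intervals are i.i.d., with mean $q/r(p)>1$ and bounded second moment. So, for a fixed $s\in(0,1]$,

$$
\mathbb E[e^{s(1-N_i)}]\le\exp\left(s(1-\mathbb E[N_i])+s^2\mathbb E[N_i^2]/2\right)\le1 .
$$

A failure requires consecutive terms $1-N_i$ that sum to at least $B-1$. Hence $\epsilon\le\ell^2e^{-s(B-1)}$. Apply Lemma 4 with $\ell=\lfloor e^{sB/5}\rfloor$. ∎

### F. State Masking under AoI Constraints

An infinite battery permits perfect masking [1]. To describe the finite battery leakage, define the least update rate that supports the message and the age constraints:

$$
r^*(R)=\min\{r(p):p\text{ feasible},\ h(p)\ge R\}.
$$

By Section III-A, $1/(2c_a)\le r^*(R)<q$. For $0<r<q$, let $\xi(r)$ be the unique positive root of

$$
\xi r+\ln(1-q+qe^{-\xi})=0. \tag{16}
$$

This root is continuous in $r$.

**Theorem 4.** *For $0<q<1$, $c_p>1/q$, $c_{\min}<c_a<\infty$ and $0\le R<C$,*

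$$
\lim_{B\to\infty}-\frac1B\ln\Delta_m^B(R)=\xi(r^*(R)).
$$

**Proof:** *Converse.* Fix $0<r<r^*(R)$. Put $\xi=\xi(r)$ and $q'=qe^{-\xi}/(1-q+qe^{-\xi})$. The left side of (16) is strictly convex, and its slope at the positive root is $r-q'$. Thus $q'<r$, and the binary relative entropy is $D(q'\|q)=\xi(r-q')$.

Divide time into windows of $w=\lceil B/(r-q')\rceil$ slots. By Cramér's theorem, the number $N$ of arrivals in a window satisfies

$$
P_0:=\mathbb P[N<rw-B]=e^{-wD(q'\|q)+o(B)}=e^{-\xi B+o(B)}.
$$

Call a window *busy* if it contains at least $rw$ updates. A busy output rules out the event $N<rw-B$. Given such an output, the posterior law of the window's arrivals has divergence at least $-\ln(1-P_0)\ge P_0$ from the prior. Arrivals in different windows are independent, so

$$
I(E^n;X^n)\ge P_0\sum_j\mathbb P[\text{window }j\text{ is busy}]\ge P_0\left(\frac{n(\bar r-r)}w-1\right).
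$$

By (2) and Lemma 2(ii), $\liminf\bar r\ge r^*(R)$. Hence $\Delta_m^B(R)\ge e^{-\xi(r)B+o(B)}$. Let $r\uparrow r^*(R)$.

*Achievability.* Blend a minimizer for $r^*(R)$ with a small amount of a strictly feasible PMF having $h>R$, and then truncate and round. This gives a strictly feasible, finitely supported, rational PMF $p$ with $h(p)>R$ and with $r=r(p)$ arbitrarily close to $r^*(R)$.

Fix a multiset of intervals of type $p$, large enough that a uniformly random ordering has entropy above $R$ per slot. Let $U=X^\ell$ concatenate $B^{10}$ independent orderings. Then $\bar r=r$, $\bar a=a(p)$ and $H(X^\ell|U)=0$. Every window of $w$ slots contains at most $rw+O(1)$ updates. By (16), the Chernoff bound and a union bound, $\epsilon\le\ell^2e^{-\xi(r)B+O(1)}$. Lemma 4 gives $\Delta_m^B(R)\le e^{-\xi(r)B+O(\ln B)}$. Let $r\to r^*(R)$. ∎

## V. Numerical Results

We evaluate the constants at the harvesting rates used in [1]. For $q=0.2$, we have $c_{\min}=2.5$ and $c_{\rm geo}=4.5$. The following values are in nats and hold for every $c_p>5$.

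| $c_a$ | Amplification constant $\kappa$ | Capacity loss lower bound $\kappa'$ |
|---|---|---|
| 3.0 | 0.197 | 4.93 |
| 3.5 | 0.0116 | 3.55 |
| 4.0 | 0.000339 | 3.22 |

At $c_a=3.5$, a large battery loses over 300 times more in capacity than in amplification. The constant $\kappa$ vanishes to fourth order as $c_a\uparrow c_{\rm geo}$, where the exact optimality of Theorem 3(i) begins.

For masking, take $q=0.5$, $c_p=3$, a finite $c_a\ge2.5$, and $R\le H_b(1/3)$. Geometric intervals show that $r^*(R)=1/3$. By (16), $e^{\xi/3}$ is the golden ratio, so the least leakage is $(2+\sqrt5)^{-B+o(B)}$.

## VI. Conclusion

We quantified the effect of a finite battery on state amplification and masking, for AoI limits above their minimum values and fixed rates below $C$. When $c_a<c_{\rm geo}$ and $\lambda>0$, the amplification loss is asymptotic to $\kappa/B^2$, and it is governed by the mismatch between the fluctuations of the arrivals and those of the optimal updates. The masking exponent depends on the message rate and the AoI limits only through the least update rate that supports them.

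We have not determined the exact constant when $c_a<c_{\rm geo}$ and $\lambda=0$, the exact decay of the amplification loss when $\lambda<0$, or the trade-off at rates that approach $C$ as $B$ grows. The full region at a fixed battery size also remains open.
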